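# Characterizing and Improving Orthogonalized Estimators in Group Sequential Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** In group sequential trials, standard stopping boundaries require estimators with independent increments. Efficient estimators have this property, and Van Lancker, Betz and Rosenblum showed that other estimators can be given it by orthogonalization. We address two questions about that procedure, for trials in which entry times are independent of participant data and estimators ignore entry dates. A first question is which estimators it leaves unchanged under every enrollment pattern. We show that these are exactly the estimators that are efficient in some linear working model, provided that no gap between visit times occurs three times. This is a converse to the classical efficiency theorem. The proviso is sharp, since every other visit schedule admits a counterexample. We also prove a converse for continuous follow-up with reporting delays. A second question is whether orthogonalization makes the right change to the remaining estimators. We show that whenever it changes an estimator, the result is asymptotically inadmissible. We construct a replacement that has independent increments, strictly smaller variance in those cases, and at least the same one-sided power by every analysis.

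## 1 Introduction

In clinical trials with delayed outcomes, an interim analysis sees complete data on some participants and partial data on those still in the pipeline. Covariate adjusted estimators can use both. To be combined with standard group sequential boundaries, they need the independent increments property: the covariance between an earlier and a later estimator must equal the variance of the later one.

Scharfstein et al. (1997) and Jennison and Turnbull (1997) proved that efficiency is sufficient for this property. Inefficient estimators have since been examined one at a time (see Kim and Tsiatis, 2020, for a review, and Tsiatis and Davidian, 2022; Bannick et al., 2023; Bergemann and Hanson, 2026). Van Lancker, Betz and Rosenblum (2022), hereafter VBR, gave a general remedy. Their *orthogonalization* replaces the current estimator by the minimum variance affine combination of the current and earlier estimators. Tsiatis and Davidian (2025) extended it to general test statistics and found all sequential linear combinations of a given sequence that have independent increments. We address two questions that this work leaves open.

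A first question is which estimators never need the remedy. VBR were surprised to find that it had almost no effect in their main simulations. Efficiency cannot be necessary in the literal sense, since the complete-case difference in means has independent increments. That estimator is, however, efficient once covariates and pipeline data are discarded. We prove that, suitably generalized, this is the only mechanism. An estimator with independent increments under every enrollment pattern is, to first order, a generalized least squares estimator in one fixed participant-level working model. Exceptions exist precisely when three pairs of visits are the same distance apart.

Outside sequential analysis, the same covariance identity is called self-efficiency (Meng, 1994). Meng and Xie (2014) express it for estimating equations and recommend working models as a guide to constructing estimators. To the best of our knowledge, it has not been shown in either literature that the identity forces such a model to exist.

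A second question is whether orthogonalization is the right remedy when one is needed. Its output depends on the order in which participants with complete data happened to enroll, although that order is uninformative. Our characterization suggests building a working model from the original estimators and estimating efficiently within it. We show that this strictly improves on orthogonalization whenever orthogonalization does anything at all. The construction draws on least squares methods for pipeline data (Galbraith and Marschner, 2003; Hampson and Jennison, 2013; Tsiatis and Davidian, 2022). What is new is its guarantee of independent increments and dominance, starting from arbitrary, possibly misspecified estimators.

Section 2 introduces the data structure, estimators and working models. Section 3 gives the characterization and Section 4 the improved method. Section 5 applies both to commonly used estimators, and Section 6 is a discussion. Proofs are in the appendices.

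## 2 Data Structure, Estimators and Working Models

### 2.1 Data Structure

Each of $n$ independent and identically distributed participants has an entry time $E$, with continuous distribution function $G$, and data $D$ collected over $d$ time units. These data include baseline variables $W$, a randomized arm $A$ with $P(A=1)=\pi$, and outcomes. As in Tsiatis and Davidian (2022), we assume throughout that $E$ is independent of $D$. This holds in the simulations of VBR, although their general theorem does not require it.

Except in Section 3.2, data arrive at visits $0=u_0<\dots<u_J=d$ after entry. A *gap* is a difference $u_l-u_j$ with $j<l$, where the visits need not be consecutive. At calendar time $t$, let $C_t$ be the time on study of the last completed visit, with $C_t=-1$ before entry. Define
$$p_j(t)=G(t-u_j),\qquad \chi_{tj}=\frac{1(E\le t-u_j)}{p_j(t)}.$$

Let $\mathcal H$ be the Hilbert space of mean zero, square integrable functions of $D$, with covariance inner product $\langle\cdot,\cdot\rangle$. Let $\mathcal H_c$ be the subspace determined by the first $c$ time units of data. We write $\mathbb E$ for expectation.

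### 2.2 Estimands and Estimators

The estimand $\theta$ is a real, pathwise differentiable parameter of the law of $D$, with positive efficiency bound. We consider regular, asymptotically linear (RAL) estimators $\widehat\theta_t$. We call such an estimator *order-free* if its influence function is
$$\phi_t=\sum_{j=0}^J\chi_{tj}\,\xi_j\{p(t)\},\qquad \xi_j(p)\in\mathcal H_{u_j},\qquad \xi_j(ap)=\xi_j(p)\ \text{ for }a>0. \tag{1}$$

This describes an estimator that is computed from the enrolled participants' records without their entry dates. Its influence function depends on $E$ only through $C_t$, and regularity gives it mean zero given $E$. Differencing over visits then gives the sum in (1). Scale invariance expresses that people not yet enrolled play no role.

We call the $\xi_j(p)$ the *components* of the estimator. They may depend arbitrarily on $p$, and we assume no continuity. Their sum $U(p)=\mathbb E(\phi_t\mid D)$ is a full-data influence function.

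An estimator has *universal independent increments* if
$$\mathbb E(\phi_s\phi_t)=\mathbb E(\phi_t^2) \tag{2}$$
for all $d<s<t$ and every continuous $G$ that is strictly increasing on $[0,t]$. The law of $D$ is held fixed. Orthogonalization subtracts from $\phi_t$ its projection on the differences $\phi_t-\phi_s$ at earlier analysis times $s$. So (2) says exactly that orthogonalization is asymptotically without effect in every such design.

### 2.3 Linear Working Models

A *linear working model* consists of increasing closed subspaces $L_c\subseteq\mathcal H_c$, with $L_{-1}=\{0\}$, and a nonempty closed affine set $\mathcal U\subseteq L_d$ of full-data influence functions. The space $L_c$ lists the features that the analyst will use after follow-up $c$. The model allows the influence functions
$$\mathcal A_t=\{\psi(E,D):\ \mathbb E\psi^2<\infty,\ \ \psi(E,\cdot)\in L_{C_t}\text{ a.s.},\ \ \mathbb E(\psi\mid D)\in\mathcal U\}.$$

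An estimator is *efficient in the working model* if $\phi_t$ is the minimum variance element of $\mathcal A_t$ for every $G$ and $t$. The model may depend on the law of $D$, but not on $G$ or $t$.

Taking $L_c=\mathcal H_c$ and all full-data influence functions gives semiparametric efficiency. Taking finite dimensional spaces gives generalized least squares for a vector of features, as in the normal linear model of Jennison and Turnbull (1997). The following lemma adapts the projection argument of Robins et al. (1994). Let $\Pi_c$ denote orthogonal projection on $L_c$.

**Lemma 1.** *Suppose that $P(C_t=d)>0$. There is a $g\in L_d$ such that $\mathbb E(\Pi_{C_t}g\mid D)\in\mathcal U$ and $\langle U,g\rangle$ is constant over $U\in\mathcal U$. For any such $g$, the function $\psi^*=\Pi_{C_t}g$ satisfies*
$$\mathbb E(\psi\psi^*)=\mathbb E(\psi^{*2})\quad\text{for all }\psi\in\mathcal A_t, \tag{3}$$
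*and is therefore the unique minimum variance element of $\mathcal A_t$.*

Since $\mathcal A_s\subseteq\mathcal A_t$ whenever $C_s\le C_t$, efficiency in a working model implies (2). The components of $\psi^*$ are $p_j(\Pi_{u_j}-\Pi_{u_{j-1}})g$, where $u_{-1}=-1$. They lie in mutually orthogonal spaces that do not depend on $p$.

## 3 Characterizing the Estimators That Orthogonalization Leaves Unchanged

### 3.1 Scheduled Visits

We first give the intuition. Covariance between components $j$ and $l$ affects (2) through participants who were in the pipeline at the earlier analysis. Its contribution changes form when the time between analyses passes $u_l-u_j$. Varying the design therefore probes one gap at a time, and it yields two linear equations per gap. Two equations eliminate one or two unknown covariances, but they leave room for three to cancel.

**Theorem 1 (Converse to the Efficiency Theorem).** *Consider order-free RAL estimators.*

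*(a) Suppose that no gap occurs for three pairs of visits. Then an estimator has universal independent increments if and only if it is efficient in a linear working model.*

*(b) Suppose that some gap occurs for three pairs of visits. Then there are a randomized trial distribution and an estimator of the average treatment effect that has universal independent increments but is efficient in no linear working model.*

*(c) For any visit schedule, suppose that $U(p)$ does not depend on $p$. Then the estimator has universal independent increments if and only if its components do not depend on $p$ and are mutually uncorrelated. In that case it is efficient in a linear working model.*

Part (a) covers every schedule with at most three visits. It also covers the MISTIE III schedule studied by VBR, with visits at days 0, 30, 180 and 365. A working model does not involve the calendar spacing of the visits. Hence an estimator that has the property on one schedule of type (a) keeps it when the visits are moved. The estimator in (b) loses it when they are moved to any schedule of type (a).

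Part (c) applies when the model for $D$ is unrestricted, because the full-data influence function is then unique. It also applies when a fixed full-data estimator is augmented with pipeline data. For such estimators, uncorrelated increments in calendar time are equivalent to uncorrelated increments in participant time. In addition, the inverse probability weights $1/p_j$ are the only way in which enrollment can enter.

### 3.2 Continuous Follow-Up

For time-to-event outcomes, let the available follow-up $C_t$ of an enrolled participant take any value in $[0,d]$. Let $\mu$ be Lebesgue measure on $[0,d)$ plus a unit mass at $d$. We consider laws of $C_t$ with a $\mu$-density $f$ bounded away from zero and infinity, any remaining mass being at $-1$.

An order-free estimator now has influence function $\phi_f(C_t)$, where
$$\phi_f\in L^2(\mu;\mathcal H),\qquad \phi_f(c)\in\mathcal H_c,\qquad \phi_f(-1)=0,\qquad \phi_{af}=\phi_f/a.$$
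Staggered entry gives $C_t=\min(t-E,d)$ for enrolled participants. With *reporting delays*, $(C_s,C_t)$ may be any pair that has such marginals, is independent of $D$ and satisfies $C_s\le C_t$. Lemma 1 still applies, with $E$ standing for the entry time together with the delays.

**Theorem 2 (Converse under Continuous Follow-Up).** *An order-free RAL estimator satisfies (2) under all reporting delays if and only if it is efficient in a linear working model. Under staggered entry alone, the "only if" statement is false.*

## 4 Improving the Estimators That Orthogonalization Changes

We return to scheduled visits and fix analysis times $t_1<\dots<t_K$, using the subscript $k$ for $t_k$. Suppose that $G$ is strictly increasing until it reaches one, and that $0<p_{1J}<\dots<p_{KJ}$. Let $\widehat\theta_k$ be RAL with influence function
$$\phi_k=\sum_j\chi_{kj}\xi_{kj},\qquad \xi_{kj}\in\mathcal H_{u_j},\qquad \xi_{kJ}\ne0.$$
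Different estimators may be used at different analyses. Let $\widetilde\theta_k$ be their orthogonalized version, with influence function $\widetilde\phi_k$.

### 4.1 Method for Projecting across Visits

The idea is to apply the features of all estimators used so far to all of the current data. At analysis $k$ we use the working model
$$L^{(k)}_{u_j}=\operatorname{span}\{\xi_{k'l}:k'\le k,\ l\le j\},\qquad \mathcal U^{(k)}=\text{affine hull of }\Big\{\sum_l\xi_{k'l}:k'\le k\Big\}. \tag{4}$$

Let $\widehat\xi_{k'l}$ be the estimated components, which also appear in sandwich variance estimates. Let $M_{kj}$ denote the sample mean over participants who have completed visit $j$ by time $t_k$. The steps at analysis $k$ are as follows.

1. Bring each earlier estimator up to date:
$$\widehat\theta_{k'\to k}=\widehat\theta_{k'}+\sum_l(M_{kl}-M_{k'l})\widehat\xi_{k'l}.$$
2. Collect in a vector $Z_k$ the differences $\widehat\theta_k-\widehat\theta_{k'\to k}$ for $k'<k$, and the contrasts $(M_{kj}-M_{k,j+1})\widehat\xi_{k'l}$ for $k'\le k$ and $l\le j<J$.
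3. Compute a positive semidefinite estimate $\widehat\Sigma$ of the covariance matrix of the influence functions of $(\widehat\theta_k,Z_k)$. Let $\widehat\Gamma$ be its block for $Z_k$, and $\widehat\gamma$ its block between $Z_k$ and $\widehat\theta_k$.
4. For prespecified $\rho_n\downarrow0$, set
$$\widehat\lambda=(\widehat\Gamma+\rho_nI)^{-1}\widehat\gamma,\qquad \theta_k^\dagger=\widehat\theta_k-\widehat\lambda^\top Z_k.$$
5. Estimate its variance by $n^{-1}(1,-\widehat\lambda^\top)\widehat\Sigma(1,-\widehat\lambda^\top)^\top$ and form the Wald statistic.

The ridge term handles redundant entries of $Z_k$. If the components are the same at every analysis, only the contrasts with $k'=k$ are needed. The method then achieves independent increments without consulting any earlier analysis.

### 4.2 Properties of the Projected Estimators

We assume that each $\widehat\xi_{kl}$ lies in a fixed Donsker class with probability tending to one, and that its $L^2$ distance from $\xi_{kl}$ tends to zero in probability. We also assume that $\widehat\Sigma$ has error $o_p(\rho_n)$. For example, a root-$n$ consistent estimate can be used with $\rho_n=n^{-1/4}$.

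**Theorem 3 (Inadmissibility of Orthogonalization).**

*(a) The estimators $\theta^\dagger_k$ are RAL and have independent increments, and their estimated variances are consistent. The influence function $\phi^\dagger_k$ is the efficient one in the working model (4).*

*(b) At every analysis,*
$$\operatorname{Var}(\widetilde\phi_k)-\operatorname{Var}(\phi_k^\dagger)=\operatorname{Var}(\widetilde\phi_k-\phi_k^\dagger).$$
*This difference is strictly positive whenever $\widetilde\phi_k\neq\phi_k$.*

*(c) Consider one-sided efficacy tests based on $\theta^\dagger$ and $\widetilde\theta$ that spend the same cumulative errors $\alpha_1<\dots<\alpha_K$. Under regular local alternatives $\theta_0+\tau/\sqrt n$ with $\tau>0$, the limiting probability of rejection by analysis $k$ is at least as large for $\theta^\dagger$, for every $k$.*

Thus orthogonalization either does nothing or can be strictly improved. The improvement needs no additional covariates or outcome models. Part (c) uses a Neyman–Pearson argument for a fixed spending sequence, of the kind studied by Tarima and Flournoy (2022).

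## 5 Applications to Covariate Adjusted Estimators

### 5.1 Standardization Estimator

Let $J=1$, and let $m_a(W)$ be the limit of a canonical generalized linear model with intercept, fitted in arm $a$. The standardization estimator of VBR averages the predicted differences over all enrolled participants. Its components are (Van Lancker et al., 2020)
$$V=m_1(W)-m_0(W)-\theta,\qquad R=\frac{A\{Y-m_1(W)\}}{\pi}-\frac{(1-A)\{Y-m_0(W)\}}{1-\pi}.$$
Write $r_a(W)=\mathbb E(Y\mid A=a,W)-m_a(W)$. By Theorem 1(c), universal independent increments is equivalent to
$$\kappa:=\langle V,R\rangle=\mathbb E\{(r_1-r_0)(m_1-m_0)\}=0.$$

For linear regressions on the same covariates in both arms, this follows from the normal equations. It also holds when $m_1=m_0$, as in the null scenario of the main simulations of VBR. This explains why orthogonalization left that estimator essentially unchanged there.

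For logistic regression it can fail even when $\theta=0$. Let $W$ be uniform on $\{0,1,2\}$, with success probabilities $(0.55,0.65,0.95)$ under treatment and $43/60$ under control. Then $m_1=(0.5,0.75,0.9)$ and $\kappa=-1/600$.

When $\kappa\ne0$, our method uses a single contrast: the difference between the standardization estimates with and without pipeline participants. No number of earlier analyses can substitute for it.

**Proposition 1.** *Let $J=1$, and let the components $V$ and $R$ be linearly independent and the same at each analysis. Put $\sigma^2=\|R\|^2-\kappa^2/\|V\|^2$. Then*
$$\operatorname{Var}(\phi_k)-\operatorname{Var}(\phi^\dagger_k)=\frac{\kappa^2}{\|V\|^2}\Big(\frac1{p_{k1}}-\frac1{p_{k0}}\Big).$$
*If $1/G$ is convex, as under uniform enrollment, orthogonalization achieves at most the fraction $\|V\|^2/(\|V\|^2+\sigma^2)$ of this reduction, whatever the number and timing of the earlier analyses.*

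For example, if the predicted treatment effects have standard deviation $0.1$ and $\sigma^2=0.8$, this fraction is $1/81$. Both reductions are small in absolute terms when the working regressions are nearly correct.

### 5.2 Mixed Model for Repeated Measures

Consider outcomes $Y_1,\dots,Y_J$ and the Gaussian maximum likelihood fit with visit-specific coefficients for $(1,A,W)$ and one unstructured covariance matrix. The likelihood factors into least squares regressions of $Y_j$ on $(1,A,W,Y_1,\dots,Y_{j-1})$. Let $\varepsilon_j$ be their population residuals and $b_{jl}$ the coefficients of $Y_l$.

For the treatment effect $\theta^{(j)}$ at visit $j$, the normal equations for $(1,A)$ give
$$\widehat\theta^{(j)}-\theta^{(j)}=\delta_j+\sum_{l<j}b_{jl}(\widehat\theta^{(l)}-\theta^{(l)})+o_p(n^{-1/2}).$$
Here $\delta_j$ is the between-arm difference in the mean of $\varepsilon_j$ among participants who have completed visit $j$. The components of $\widehat\theta^{(J)}$ are therefore $c_j(A-\pi)\varepsilon_j$ for constants $c_j$. The residuals are uncorrelated and $(A-\pi)^2=\pi^2+(1-2\pi)A$, so
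$$\langle\xi_j,\xi_l\rangle=c_jc_l(1-2\pi)\,\mathbb E(A\varepsilon_j\varepsilon_l),\qquad j\ne l.$$

Under equal allocation, this estimator has independent increments however badly the model is misspecified. Under unequal allocation, it has universal independent increments only if all these products vanish.

## 6 Discussion

Apart from the exceptions in Theorems 1(b) and 2, an order-free estimator has independent increments in all designs only by being efficient in some linear working model. The choice of that model remains free, which is why independent increments is compatible with misspecification. Theorem 3 uses this freedom to improve on orthogonalization.

Our results rely on independence of entry time and participant data. If the population drifts, enrollment order can be informative and the contrasts in Section 4.1 need not have mean zero. Theorem 3 concerns scheduled visits and fixed analysis times. Information adaptive timing would require the additional convergence assumptions made by VBR.

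All of our comparisons are asymptotic. The proposed method can estimate more coefficients than orthogonalization does, and we have not studied the cost of this in small trials.

## Appendix A: Proof of Lemma 1

The operator $Q=\mathbb E(\Pi_{C_t})$ on $L_d$ is self-adjoint and satisfies $P(C_t=d)I\le Q\le I$. Let $U^*$ minimize $\langle U,Q^{-1}U\rangle$ over the closed affine set $\mathcal U$, and put $g=Q^{-1}U^*$. Then $\mathbb E(\Pi_{C_t}g\mid D)=U^*$. The first order condition says that $\langle U,g\rangle$ is constant on $\mathcal U$.

For any $g$ as in the lemma and any $\psi\in\mathcal A_t$, independence of $E$ and $D$ gives
$$\mathbb E(\psi\psi^*)=\mathbb E\langle\psi(E,\cdot),\Pi_{C_t}g\rangle=\mathbb E\langle\psi(E,\cdot),g\rangle=\langle\mathbb E(\psi\mid D),g\rangle.$$
This is constant on $\mathcal A_t$, which contains $\psi^*$. ∎

## Appendix B: Proof of Theorem 1

Let $\mathcal P=\{p:p_0>\dots>p_J>0\}$, and define
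$$F_{jl}(p,q)=\langle\xi_j(p),\xi_l(q)\rangle,\qquad v(q)=\sum_{j,l}\frac{F_{jl}(q,q)}{q_{\min(j,l)}}.$$
Put $p=p(s)$, $q=p(t)$ and $h=t-s\ge0$. Since $\mathbb E(\chi_{sj}\chi_{tl})=1/\max(p_j,q_l)$,
$$\mathbb E(\phi_s\phi_t)=\sum_{u_l-u_j>h}\frac{F_{jl}(p,q)}{p_j}+\sum_{u_l-u_j\le h}\frac{F_{jl}(p,q)}{q_l}. \tag{5}$$
The sums are over all ordered pairs $(j,l)$. At $h=0$ the right side is $v(q)$. Until the proof of part (b), assume universal independent increments.

### Separating the Two Sums

Fix $h>0$ that is not a gap, and take $s>d$ and $t=s+h$. The points $s-u_j$ and $t-u_l$ are then positive and distinct. Let $O_h\subset\mathcal P^2$ consist of the pairs $(p,q)$ whose coordinates are ordered in the same way as these points. This set is nonempty and open.

After a common rescaling, every pair in $O_h$ is realized by a piecewise linear $G$. So (5) equals $v(q)$ on $O_h$.

Replace $p$ by $ap$ with $a$ near one. The first sum in (5) is divided by $a$ and the second is unchanged. Hence, on $O_h$,
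$$\sum_{u_l-u_j>h}\frac{F_{jl}(p,q)}{p_j}=0,\qquad \sum_{u_l-u_j\le h}\frac{F_{jl}(p,q)}{q_l}=v(q). \tag{6}$$
Both identities are preserved when $p$ and $q$ are rescaled separately.

### Analyticity of the Components

Take $h$ smaller than every gap. For $p^*\in\mathcal P$ and small $\epsilon>0$, we have $(p^*,(1+\epsilon)p^*)\in O_h$. By rescaling, (6) holds on $N\times N$ for some open ball $N$ around $p^*$.

Interchanging $p$ and $q$ in the first identity gives $\sum_{l<j}F_{jl}(p,q)/q_l=0$. Subtracting this from the second leaves
$$\sum_j\frac{F_{jj}(p,q)}{q_j}=v(q)\qquad\text{for }p,q\in N. \tag{7}$$

Let $\Lambda_q$ act on $\bigoplus_j\mathcal H_{u_j}$ by dividing coordinate $j$ by $q_j$. Write the closed affine hull of $\{\xi(p):p\in N\}$ as $x^0+S$, where $S$ is a closed subspace. Comparing (7) at $(p,q)$ and $(q,q)$ shows that $\Lambda_q\xi(q)\perp S$. Therefore, for $q\in N$,
$$\xi(q)=x^0-(\Pi_S\Lambda_q|_S)^{-1}\Pi_S\Lambda_qx^0.$$

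The inverted operator is self-adjoint and bounded below by $1/\max_jq_j$. So the right side is real analytic on the whole orthant $(0,\infty)^{J+1}$. The functions obtained from two overlapping balls agree on an open set, and hence everywhere. Since $\mathcal P$ is connected, $\xi$ has a single analytic extension to the orthant.

Each identity in (6) and (7) holds on a nonempty open set. It therefore holds for all positive $p$ and $q$. Now take the difference of (6) at values of $h$ just below and just above a gap $\Delta$. This gives
$$\sum_{u_l-u_j=\Delta}\frac{F_{jl}(p,q)}{p_j}=0,\qquad \sum_{u_l-u_j=\Delta}\frac{F_{jl}(p,q)}{q_l}=0. \tag{8}$$

### Proof of Part (a)

If a gap occurs once, (8) gives $F_{jl}\equiv0$. If it occurs for two pairs $(j,l)$ and $(j',l')$, then (8) is a two by two system with determinant
$$\frac1{p_jq_{l'}}-\frac1{p_{j'}q_l}.$$
This is nonzero on a dense set, so both covariances vanish identically by continuity.

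The spaces $\mathcal K_j=\overline{\operatorname{span}}\{\xi_j(p):p\in\mathcal P\}$ are thus mutually orthogonal. Let $L_{u_j}=\mathcal K_0\oplus\dots\oplus\mathcal K_j$, and let $\mathcal U$ be the closed affine hull of $\{U(p):p\in\mathcal P\}$.

For $q=p(t)$, put $g=\sum_j\xi_j(q)/q_j$. Then $\phi_t=\Pi_{C_t}g$, and (7) gives $\langle U(p),g\rangle=v(q)$ for every $p$. By Lemma 1 the estimator is efficient in this working model. The reverse implication was shown after Lemma 1.

### Proof of Part (c)

Use the coordinates $x_j=1/p_j-1$ and $y_j=1/q_j-1$. Let $e_j$ be the value of $\xi_j$ at the origin, and $\partial_b\xi_j$ its $b$th partial derivative there. From (8) and (7),
$$\sum_{u_l-u_j=\Delta}(x_j-y_l)\langle\xi_j(x),\xi_l(y)\rangle=0, \tag{9}$$
$$\sum_j(1+y_j)\langle\xi_j(x),\xi_j(y)\rangle=v(y). \tag{10}$$

We show by induction on $b$ that $\partial_b\xi=0$. Suppose that $\partial_a\xi=0$ for all $a<b$. All derivatives in the next four steps are evaluated at $x=y=0$.

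1. For $a<b$, apply $\partial_{x_a}\partial_{x_b}$ to (9) with $\Delta=u_b-u_a$. This gives $\langle\partial_b\xi_a,e_b\rangle$ and at most one other term, which contains $\partial_a\xi_b=0$. So $\langle\partial_b\xi_a,e_b\rangle=0$.
2. For $l>b$, apply $\partial_{x_b}\partial_{y_b}$ to (9) with $\Delta=u_l-u_b$. This gives $\langle e_b,\partial_b\xi_l\rangle$ and at most one other term, $-\langle\partial_b\xi_a,e_b\rangle$ with $u_a=u_b-\Delta$. That term vanishes by step 1. So $\langle e_b,\partial_b\xi_l\rangle=0$.
3. The sum $\sum_j\xi_j$ is constant on $\mathcal P$, and hence on the orthant. Thus $\sum_j\partial_b\xi_j=0$. Steps 1 and 2 now give $\langle\partial_b\xi_b,e_b\rangle=0$.
4. Applying $\partial_{x_b}\partial_{y_b}$ to (10) gives $\langle\partial_b\xi_b,e_b\rangle+\sum_j\|\partial_b\xi_j\|^2=0$. So $\partial_b\xi=0$.

Next differentiate (10) in $y_b$ at $y=0$, leaving $x$ arbitrary. This shows that $\langle\xi_b(x),e_b\rangle$ does not depend on $x$, so that $\xi_b(x)-e_b\perp e_b$. Subtracting (10) at $(0,y)$ from (10) at $(y,y)$ then gives
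$$\sum_j(1+y_j)\|\xi_j(y)-e_j\|^2=0.$$
The components are therefore constant. Differentiating (9) in $x_j$ gives $\langle e_j,e_l\rangle=0$ for $j<l$.

Conversely, constant uncorrelated components satisfy (7) and span mutually orthogonal spaces. The construction in part (a) then gives efficiency in a working model, and hence (2).

### Proof of Part (b)

Let $(j_a,l_a)$, $a=1,2,3$, be pairs with the same gap. Let $\pi=1/2$ be known. Let $W_1,W_2,W_3$ be independent standard normal baseline vectors in $\mathbb R^2$, independent of the arm and outcomes. The vectors $N_a=(2A-1)W_a$ are then uncorrelated with identity covariance. By randomization they have mean zero throughout the trial model.

Choose non-collinear points $\beta_1,\beta_2,\beta_3\in\mathbb R^2$. For $r\in(0,\infty)^3$, define
$$\bar\beta(r)=\frac{\sum_a\beta_a/r_a}{\sum_a1/r_a},\qquad z_a(r)=\beta_a-\bar\beta(r).$$
These satisfy
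$$\sum_a\frac{z_a(r)}{r_a}=0,\qquad z_a(r')-z_a(r)\text{ does not depend on }a. \tag{11}$$

Write $p^-=(p_{j_1},p_{j_2},p_{j_3})$ and $p^+=(p_{l_1},p_{l_2},p_{l_3})$. Let $\widehat p$ be the observed visit proportions, and $\bar N_{a,j}$ the mean of $N_a$ among participants who have completed visit $j$. Add to the complete-case difference in means the term
$$\sum_a\Big[z_a(\widehat p^{\,-})^\top\bar N_{a,j_a}+\det\{\bar N_{a,l_a},z_a(\widehat p^{\,+})\}\Big].$$

The resulting estimator is RAL and order-free. Component $j_a$ receives $z_a(p^-)^\top N_a$, and component $l_a$ receives $\det\{N_a,z_a(p^+)\}$. Component $J$ also receives the full-data influence function $U^0$ of the difference in means, which is orthogonal to each $N_a$.

For $j<l$, the only covariances that can be nonzero are
$$F_{j_al_a}(p,q)=\det\{z_a(p^-),z_a(q^+)\}=\det\{z_a(p^-),\delta\}=\det\{z_a(q^+),\delta\},$$
where $\delta=\bar\beta(p^-)-\bar\beta(q^+)$. By (11), the last two expressions give the two identities in (8).

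Consequently each positive value of $u_l-u_j$ contributes zero to (5), whichever sum it belongs to. Each negative value also contributes zero, by the first identity in (8) with $p$ and $q$ interchanged. For every $h\ge0$, what remains is
$$\frac{\|U^0\|^2}{q_J}+\sum_a\frac{z_a(p^-)^\top z_a(q^-)}{q_a^-}+\sum_a\frac{z_a(p^+)^\top z_a(q^+)}{q_a^+}.$$
By (11) this does not depend on $p$. It therefore equals its value at $p=q$, which proves (2).

Finally, $\bar\beta(p^-)$ and $\bar\beta(q^+)$ range independently over open subsets of the plane. So $F_{j_al_a}$ is not identically zero on $\mathcal P^2$. The components do not lie in fixed orthogonal spaces, which rules out efficiency in a working model. ∎

## Appendix C: Proof of Theorem 2

Sufficiency follows from Lemma 1. For necessity, fix densities $f$ and $f'$, and put
$$U(f)=\int\phi_ff\,d\mu,\qquad g=\phi_{f'}(d),\qquad v=\int\|\phi_{f'}\|^2f'\,d\mu.$$
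Fix $c<d$ and Borel sets $B\subseteq[0,c]$ and $B'\subseteq[c,d)$ with $\mu(B')>0$.

Let $C_s$ have density $\epsilon f$. If $C_s\in B$, draw $C_t$ uniformly from $B'$. For the other participants enrolled at time $s$, set $C_t=d$. For small $\epsilon$, the mass assigned so far to $C_t$ has density at most $f'$. Participants with $C_s=-1$ can therefore complete its law to $f'$. For this pair, (2) reads
$$\langle U(f),g\rangle+\Big\langle\int_B\phi_ff\,d\mu,\ \frac1{\mu(B')}\int_{B'}\phi_{f'}\,d\mu-g\Big\rangle=v.$$
Taking $B$ empty gives $\langle U(f),g\rangle=v$ for every $f$. Hence the second inner product always vanishes.

For $c<d$, let $L_c$ be the closed span of the vectors $\int_B\phi_ff\,d\mu$, over all $f$ and all $B\subseteq[0,c]$. These spaces increase with $c$, and $L_c\subseteq\mathcal H_c$. Let $L_d=\mathcal H$, and let $\mathcal U$ be the closed affine hull of the $U(f)$.

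Apply Lebesgue's differentiation theorem for Hilbert-valued functions. Shrinking $B'=[c,c+\delta]$ gives $g-\phi_{f'}(c)\perp L_c$ for almost every $c$. Shrinking $B=[c-\delta,c]$ with $f=f'$ gives $\phi_{f'}(c)\in L_c$ for almost every $c$. Thus $\phi_{f'}(c)=\Pi_cg$ almost everywhere, and Lemma 1 gives efficiency.

For the last assertion, take the linear standardization estimator of Section 5.1, with $V\ne0$ and $V\perp R$. Average its predictions over the participants with complete data and only the earlier half of the pipeline. With $p^*=\{G(t)+G(t-d)\}/2$, the influence function is
$$\frac{1\{G(E)\le p^*\}}{p^*}V+\frac{1(E\le t-d)}{G(t-d)}R.$$
Both thresholds increase with $t$, so (2) holds under staggered entry.

Suppose this estimator were efficient in a working model. Choose $f$ and $f'$ so that the median follow-up in the pipeline is smaller under $f$. For almost every $c$ between the two medians, $\phi_f(c)$ is a nonzero multiple of $V$, so $V\in L_c$. Also $\Pi_c\phi_{f'}(d)=\phi_{f'}(c)=0$. This contradicts $\langle V,\phi_{f'}(d)\rangle>0$. ∎

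## Appendix D: Proof of Theorem 3

### Asymptotic Linearity

Let $\mathbb G_n$ be the empirical process, and let $Pf$ be the mean of a function $f$ of $D$. Independence of $E$ and $D$ gives
$$\sqrt n(M_{kj}f-Pf)=\frac{p_{kj}}{\widehat p_{kj}}\,\mathbb G_n\{\chi_{kj}(f-Pf)\}.$$

We use two standard facts. A centered Donsker class multiplied by a fixed bounded function is Donsker (van der Vaart and Wellner, 1996, Example 2.10.10). If $\widehat f$ lies in a Donsker class and tends to $f$ in $L^2$ in probability, then $\mathbb G_n(\widehat f-f)=o_p(1)$ (van der Vaart, 1998, Lemma 19.24).

The terms $P\widehat\xi_{k'l}$ cancel in every difference of means. So the entries of $Z_k$ are asymptotically linear estimators of zero, with influence functions
$$\phi_k-\sum_l\chi_{kl}\xi_{k'l}\qquad\text{and}\qquad(\chi_{kj}-\chi_{k,j+1})\xi_{k'l}. \tag{12}$$

Let $\Gamma$ and $\gamma$ be the limits of $\widehat\Gamma$ and $\widehat\gamma$. Since $\gamma$ lies in the range of $\Gamma$, the vector $\lambda_n=(\Gamma+\rho_nI)^{-1}\gamma$ tends to $\Gamma^+\gamma$, where $\Gamma^+$ is the Moore–Penrose inverse. Moreover,
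$$\widehat\lambda-\lambda_n=(\widehat\Gamma+\rho_nI)^{-1}\{\widehat\gamma-\gamma-(\widehat\Gamma-\Gamma)\lambda_n\}=o_p(1).$$
Thus $\theta_k^\dagger$ is asymptotically linear and its variance estimate is consistent. Its influence function is the minimum variance element of $\mathcal B_k$, defined as $\phi_k$ plus the span of (12).

### Efficiency and Independent Increments

Let $\mathcal A^{(k)}$ be the class allowed at time $t_k$ by the model (4). Inspection of (12) gives $\mathcal B_k\subseteq\mathcal A^{(k)}$.

By Lemma 1, the efficient element of $\mathcal A^{(k)}$ has the form $\sum_j\chi_{kj}\zeta_j$, with $\zeta_j\in L^{(k)}_{u_j}$ and $\sum_j\zeta_j\in\mathcal U^{(k)}$. Subtract an affine combination of the functions $\sum_l\chi_{kl}\xi_{k'l}$ that has the same sum of components. The remainder has components $\eta_j\in L^{(k)}_{u_j}$ that sum to zero. Summation by parts gives
$$\sum_j\chi_{kj}\eta_j=\sum_{j<J}(\chi_{kj}-\chi_{k,j+1})\sum_{l\le j}\eta_l,$$
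which lies in the span of (12). So the efficient element belongs to $\mathcal B_k$ and equals $\phi_k^\dagger$.

This function has mean zero given $E$, and its mean given $D$ is a full-data influence function. Its covariance with any score is therefore the corresponding derivative of $\theta$, which gives regularity.

The models (4) increase with $k$. Hence $\phi_{k'}$, $\widetilde\phi_{k'}$ and $\phi^\dagger_{k'}$ all belong to $\mathcal A^{(k)}$ for $k'\le k$. Equation (3) now gives independent increments and the identity in part (b).

### Strict Improvement

Write $\widetilde\phi_k=\sum_{k'\le k}a_{k'}\phi_{k'}$, where the weights sum to one. If $\widetilde\phi_k\ne\phi_k$, the first index $i$ with $a_i\ne0$ satisfies $i<k$.

View $\widetilde\phi_k$ as an $\mathcal H$-valued step function of the uniform variable $G(E)$. Among the thresholds $p_{k'j}$ with $k'\ge i$, the unique smallest is $p_{iJ}$. So the function has a nonzero jump, of norm $|a_i|\,\|\xi_{iJ}\|/p_{iJ}$, at the point $p_{iJ}\in(0,p_{kJ})$. In contrast, $\phi_k^\dagger$ is constant on $(0,p_{kJ})$. Therefore $\widetilde\phi_k\ne\phi_k^\dagger$.

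### Power

Let $(\widetilde Y_k,Y^\dagger_k)_{k\le K}$ be the joint Gaussian limit of the estimators, centered at $\theta_0$ and multiplied by $\sqrt n$. By regularity, every coordinate has mean $\tau$. Put $I_k=1/\operatorname{Var}(\phi_k^\dagger)$ and $S_k=I_kY_k^\dagger$.

By (3), $S_k$ has covariance one with every coordinate up to analysis $k$. This has two consequences. The likelihood ratio of those coordinates against the null is $\exp(\tau S_k-\tau^2I_k/2)$. Also, $S_{k+1}-S_k$ is independent of them.

For each test, let $H_k(x)$ be the null probability that it has not rejected by analysis $k$ and $S_k\le x$. Both functions have total mass $1-\alpha_k$. We claim that $H_k^\dagger\ge\widetilde H_k$. This holds at $k=0$, with $S_0=0$.

Suppose the claim holds at $k$. Convolution with the law of $S_{k+1}-S_k$ preserves the inequality. The test based on $\theta^\dagger$ then removes no mass below its critical value for $S_{k+1}$, so the inequality persists there. Above that value, $H^\dagger_{k+1}=1-\alpha_{k+1}\ge\widetilde H_{k+1}$. This proves the claim.

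The probability under the alternative of not having rejected by analysis $k$ is
$$\int\exp(\tau x-\tau^2I_k/2)\,dH_k(x).$$
The integrand is increasing, so this probability is no larger for $\theta^\dagger$. ∎

## Appendix E: Proof of Proposition 1

The contrast $(\chi_{k0}-\chi_{k1})V$ has variance $\|V\|^2(1/p_{k1}-1/p_{k0})$. Its covariance with $\phi_k$ is $-\kappa(1/p_{k1}-1/p_{k0})$. This gives the first statement.

Put $t=t_k$ and $\chi(e)=1(E\le e)/G(e)$. Since $\mathbb E\{\chi(e)\chi(e')\}=1/G\{\max(e,e')\}$, the process $\chi$ has orthogonal increments with variance density $w=-(1/G)'$. By convexity, $w$ is nonincreasing.

We have $\phi_s=\chi(s)V+\chi(s-d)R$. Any linear combination of the differences used in orthogonalization can thus be written as
$$\zeta=\int\{\lambda(e)V+\lambda(e+d)R\}\,d\chi(e),$$
where $\lambda$ is a step function supported on $[t_1,t]$. Then
$$\mathbb E(\phi_t\zeta)=-\kappa\int_{t-d}^t\lambda w,\qquad \mathbb E\zeta^2=\int\|\lambda(e)V+\lambda(e+d)R\|^2w(e)\,de.$$

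For $e>t-d$ the squared norm equals $\lambda(e)^2\|V\|^2$. For $e\le t-d$ it is at least $\sigma^2\lambda(e+d)^2$. Since $w(e)\ge w(e+d)$,
$$\mathbb E\zeta^2\ge(\|V\|^2+\sigma^2)\int_{t-d}^t\lambda^2w.$$
By the Cauchy–Schwarz inequality, the variance reduction from any nonzero $\zeta$ satisfies
$$\frac{\{\mathbb E(\phi_t\zeta)\}^2}{\mathbb E\zeta^2}\le\frac{\kappa^2}{\|V\|^2+\sigma^2}\int_{t-d}^tw=\frac{\kappa^2}{\|V\|^2+\sigma^2}\Big(\frac1{p_{k1}}-\frac1{p_{k0}}\Big).\qquad∎$$
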